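\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dm}{d_{\mathcal{M}}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bfseries A sharp cube-root law for extrinsic Fr\'echet functional regression in compact manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extrinsic curve regression sends a manifold-valued response to the tangent spaces along its Fr\'echet mean curve, regresses there by least squares, and returns by the exponential map. We determine how large the mean squared geodesic error of the population version of this predictor can be when the best predictor has error at most $\eps$. On every compact connected Riemannian manifold without boundary, the worst case over all distributions has exact order $\eps^{1/3}$ as $\eps\to0$. Under nonnegative curvature, in dimension $d$ and diameter $D$, it is at most $11(d^2D^4\eps)^{1/3}$, and the dependence on $d$ cannot be improved. On spheres the exact asymptotic constant is obtained. For $d\geq2$ it is approached by distributions satisfying the hypotheses under which Ruiz-Medina and Torres-Signes study the extrinsic predictor. Replacing the Fr\'echet mean by a uniformly random base point lowers the worst-case expected error to $O(\eps^{1/2})$. On homogeneous manifolds, the worst-case order for the best base point is $\eps^{1/2}$ if the cut locus has codimension one, and $\eps$ otherwise.
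\end{abstract}

\subsection*{Highlights}
\begin{itemize}
\item The inequality between geodesic and tangent residual variances has a converse at the Fr\'echet mean. It holds for every distribution on a compact manifold, and its exponent $1/3$ is optimal.
\item On a compact symmetric space, the base point can always be chosen so that the population extrinsic predictor is optimal up to a fixed factor if and only if the space is simply connected.
\end{itemize}

\section{Introduction}
Satellite positions and directions of the Earth's magnetic field, recorded through time, are curves in a sphere. With these data in mind, Ruiz-Medina and Torres-Signes \cite{RT} propose two local linear curve predictors in a compact Riemannian manifold. The intrinsic one approximates a conditional Fr\'echet mean. The extrinsic one applies the logarithm map along the Fr\'echet mean curve $\mu$ of the response, approximates the conditional expectation of the resulting vectors, and applies the exponential map. Its attraction is that the regression takes place in a Hilbert space.

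The geometric guarantee for the extrinsic predictor is Proposition 1 of \cite{RT}, which builds on Dai and M\"uller \cite{DM}. Under positive curvature, the geodesic risk $R(\mu)$ is at most the residual variance $S(\mu)$ in the tangent spaces. This does not compare $R(\mu)$ with the smallest attainable geodesic risk $R_*$. We ask for the best such comparison. We work with the population predictor, in which the conditional expectation is known exactly, so the loss that we measure is not removed by more data or a better bandwidth.

The effect of linearization has been studied mainly through curvature. See \cite{So} for principal geodesic analysis, \cite{DCN} for curvature corrections, and \cite{Ja} for bounds on the error in the manifold by the error in the tangent space. Chouaf and Liu \cite{CL} recently computed, in constant curvature, the first-order bias caused by linearizing at a point near the target mean. The source of the loss found here is the cut locus, where the logarithm is discontinuous. A distribution gives no mass to the cut locus of its Fr\'echet mean; see \cite{HH} for the circle and \cite{LB,LH} for general manifolds. Our upper bound is a quantitative form of the result of Le and Barden \cite{LB}. Its closest analogue is due to Carlier, Delalande and M\'erigot \cite{CDM}, who obtain a sharp exponent $1/3$ for push-forwards by gradients of convex functions, assuming a bounded density. Here the minimizing property of the Fr\'echet mean replaces any assumption on the density. We know of no earlier distribution-free bound on $R(\mu)$ that tends to zero with $R_*$.

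The table gives the orders, as $\eps\to0$, of the largest risk over all distributions with $R_*\leq\eps$. All manifolds are compact, connected and without boundary.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\emph{Manifold} & \emph{Fr\'echet mean} & \emph{Best base point}\\
\hline
Arbitrary & $\eps^{1/3}$ & at most $\eps^{1/2}$\\
Not simply connected & $\eps^{1/3}$ & $\eps^{1/2}$\\
Homogeneous, cut locus of codimension $1$ & $\eps^{1/3}$ & $\eps^{1/2}$\\
Homogeneous, cut locus of codimension $\geq2$ & $\eps^{1/3}$ & $\eps$\\
\hline
\end{tabular}
\end{center}

The sphere $\mathbb{S}^2$ belongs to the last row. There the Fr\'echet mean can lose a factor of order $\eps^{-2/3}$, even under the assumptions of \cite[Proposition 1]{RT}. A base point drawn uniformly, without looking at the data, loses only a bounded factor on average.

Section \ref{s2} fixes the notation and the geometric estimates. The cube-root law is proved in Section \ref{s3}, and its constant in the sphere is computed in Section \ref{s4}. Section \ref{s5} treats other base points. Section \ref{s6} discusses the support condition and time-correlated samples. One geometric lemma is proved in the Appendix.

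\section{Background and assumptions}\label{s2}
\subsection{Assumptions}
Let $\T=[0,1]$. The following conditions hold throughout.
\begin{itemize}
\item[(A)] $\M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $d\geq1$ and diameter $D$, isometrically embedded in some $\mathbb{R}^{d_0}$.
\item[(B)] The response $Y$ is a random continuous curve $\T\to\M$. The regressor $X$ is an arbitrary random element.
\end{itemize}
We write $\dm$ for the geodesic distance, $|\cdot|$ for the norm of $\mathbb{R}^{d_0}$, and $\Cut(p)$ for the cut locus of $p$. The vector $\log_py$ is the initial velocity of a minimizing geodesic $[0,1]\to\M$ from $p$ to $y$. Where there are several, any jointly Borel choice may be used. The constants $c,C>0$ do not depend on the law of $(X,Y)$ and may change from line to line. The letter $U$ denotes a uniform unit vector in a $d$-dimensional tangent space, and $U_1$ is its first coordinate.

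For a Borel base curve $p:\T\to\M$, the population extrinsic predictor is
$$\widehat Y_p(t)=\exp_{p(t)}v_p(t),\qquad v_p(t)=E[\log_{p(t)}Y(t)\mid X].$$
Its geodesic risk, its tangent residual variance and the optimal risk are
\begin{gather*}
R(p)=E\int_\T\dm^2(Y(t),\widehat Y_p(t))\,dt,\qquad S(p)=E\int_\T|\log_{p(t)}Y(t)-v_p(t)|^2dt,\\
R_*=\min_m E\int_\T\dm^2(Y(t),m(X,t))\,dt .
\end{gather*}
The minimum is over measurable $\M$-valued maps, and is attained by a measurable selection of conditional Fr\'echet means. Put
$$F_t(x)=E\,\dm^2(Y(t),x),\qquad \eta(p)=\int_\T\big[F_t(p(t))-\min F_t\big]dt .$$
A Fr\'echet mean curve is a Borel curve $\mu$ such that $\mu(t)$ minimizes $F_t$ for every $t$. It need not be unique. We study
$$\Phi(\eps)=\sup\{R(\mu):R_*\leq\eps\},\qquad \Psi(\eps)=\sup\big\{\inf_pR(p):R_*\leq\eps\big\}.$$
Both suprema run over all laws of $(X,Y)$, and the first also runs over their Fr\'echet mean curves. Constant curves are identified with points, and $t$ is then omitted.

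\begin{remark}
Conditions (i)--(v) of \cite{RT} add positive curvature, Lipschitz paths, stationarity and ergodicity. They also require that $X$ and $Y$ have a common Fr\'echet mean curve and stay within its injectivity radius. Proposition 1 of \cite{RT} further assumes a compact Fr\'echet derivative for the tangent regression operator, diagonal in a common eigenbasis of the two covariance operators. Our general upper bounds need none of this. The example of Section \ref{s4} satisfies all of it when $d\geq2$.
\end{remark}

\subsection{Geometric estimates}
There is $\Lambda\geq1$ such that, for all $p,y\in\M$, $\xi=\log_py$ and $v\in T_p\M$,
\begin{align}
\dm^2(y,\exp_pv)&\leq|\xi|^2-2\langle\xi,v\rangle+\Lambda|v|^2,\label{semi}\\
\dm^2(y,\exp_pv)&\leq\Lambda|\xi-v|^2.\label{lip}
\end{align}
These follow from the semiconcavity of the squared distance \cite[Chapter 10]{Vi}, the smoothness of the exponential map, and compactness. Under nonnegative sectional curvature we take $\Lambda=1$, by Toponogov's hinge theorem \cite[Chapter 2]{CE}. Inequality (\ref{lip}) gives $R(p)\leq\Lambda S(p)$, which for $\Lambda=1$ is the bound of \cite{DM,RT}.

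\begin{lemma}\label{l1}
Suppose that a minimizing geodesic from $p$ to $y$ remains minimizing when prolonged by a length $\rho>0$ beyond $y$. This holds, in particular, if $\dm(y,\Cut(p))\geq\rho$. Let $\xi=\log_py$. Then, for all $x,y'\in\M$,
\begin{align}
|\log_py'-\xi|&\leq C\,\dm(y,y')/\rho,\label{l1a}\\
\dm^2(y,x)&\geq|\xi|^2-2\langle\xi,\log_px\rangle-C\,\dm^2(p,x)/\rho,\label{l1b}
\end{align}
where $C$ depends only on $\M$.
\end{lemma}
The proof is a curve-shortening argument of a standard kind, given in the Appendix. The next lemma describes the effect of averaging in a tangent space.

\begin{lemma}\label{l2}
Let $p\in\M$.
\begin{itemize}
\item[(a)] Let $Y$ be a random point, $m\in\M$, $\sigma^2=E\dm^2(Y,m)$, $\rho=\dm(m,\Cut(p))$ and $T=\exp_p(E\log_pY)$. Then, with $0/0=0$,
$$\big(E\dm^2(Y,T)\big)^{1/2}\leq C\sigma+C\min(1,\sigma^2/\rho^2).$$
\item[(b)] Let $\xi=\log_py$, $\xi'=\log_py'$ and $T=\exp_p((\xi+\xi')/2)$. Then
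$$\max\{\dm(y,T),\dm(y',T)\}\geq|\xi-\xi'|^2/(8D).$$
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $V=E|\log_pY-E\log_pY|^2$. As a map into $\mathbb{R}^{d_0}$, $\exp_p$ has uniformly bounded second derivatives on the ball of radius $D$. Taylor's formula at $E\log_pY$ therefore gives $|EY-T|\leq CV$, where $EY$ is the Euclidean mean. We also have $E|Y-EY|^2\leq\sigma^2$ and $\dm(x,y)\leq C|x-y|$. Hence the left-hand side is at most $C(\sigma+V)$. By (\ref{l1a}) and $V\le D^2$,
$$V\leq\min\{D^2,\,E|\log_pY-\log_pm|^2\}\leq C\min(1,\sigma^2/\rho^2).$$

(b) Assume $|\xi|\geq|\xi'|$ and put $\bar\xi=(\xi+\xi')/2$. The parallelogram identity gives $|\xi|^2-|\bar\xi|^2\geq|\xi-\xi'|^2/4$. Now use $\dm(y,T)\geq|\xi|-|\bar\xi|$ and $|\xi|+|\bar\xi|\leq2D$.
\end{proof}

\section{Extrinsic curve regression at the Fr\'echet mean}\label{s3}
\subsection{A converse to the residual variance inequality}
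The first result states that the logarithm map at a Fr\'echet mean of $Y$ is H\"older continuous at $Y$ in mean square.

\begin{proposition}\label{p1}
Let $Y'$ be any measurable $\M$-valued process on the same probability space as $Y$, and let $\eps=E\int_\T\dm^2(Y(t),Y'(t))\,dt$. For every base curve $p$,
\begin{equation}\label{holder}
E\int_\T|\log_{p(t)}Y(t)-\log_{p(t)}Y'(t)|^2dt\leq11\Lambda\Big\{(d^2D^4\eps)^{1/3}+D\sqrt{d\,\eta(p)}\Big\}.
\end{equation}
Consequently,
\begin{equation}\label{main}
R(p)\leq\Lambda S(p)\leq11\Lambda^2\Big\{(d^2D^4R_*)^{1/3}+D\sqrt{d\,\eta(p)}\Big\}.
\end{equation}
In particular, under nonnegative curvature, every Fr\'echet mean curve satisfies
$$R_*\leq R(\mu)\leq S(\mu)\leq11(d^2D^4R_*)^{1/3}.$$
\end{proposition}

\begin{remark}
The proof allows different choices of logarithm for $Y$ and $Y'$. Taking $Y'=Y$ shows that a random point is almost surely joined to its Fr\'echet mean by only one minimizing geodesic, as in \cite{LB}. The defect $\Delta$ below is, up to normalization, the quantity behind the hugging function of \cite{LPRS}.
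\end{remark}

\begin{proof}
First let $p$ be a point. For $\xi=\log_py$ and $s>0$, define
$$\Delta_y(v)=|\xi|^2-2\langle\xi,v\rangle+\Lambda|v|^2-\dm^2(y,\exp_pv),\qquad\bar\Delta_y(s)=E_U\Delta_y(sU).$$
Both are nonnegative by (\ref{semi}). The linear term has mean zero over $U$. With $p=p(t)$, it follows that
\begin{equation}\label{budget}
E\bar\Delta_{Y(t)}(s)=\Lambda s^2+F_t(p)-E_UF_t(\exp_psU)\leq\Lambda s^2+F_t(p)-\min F_t .
\end{equation}

Let $\delta=\dm(y,y')$ and $w=\log_py'-\log_py$. Squared distances are $2D$-Lipschitz in each argument. Subtracting $\Delta_{y'}(v)\geq0$ from $\Delta_y(v)$ thus gives
$$2\langle w,v\rangle\leq\Delta_y(v)+4D\delta .$$
Set $v=sU$ and integrate over the hemisphere $\langle w,U\rangle>0$. With $a=E|U_1|$ we obtain
$$|w|\leq A+B,\qquad A=\frac{\bar\Delta_y(s)}{as},\qquad B=\frac{2D\delta}{as}.$$
Since $|w|\leq2D$, we have $|w|^2\leq2DA+(|w|^2+B^2)/2$, that is, $|w|^2\leq4DA+B^2$. By (\ref{budget}), the left-hand side of (\ref{holder}) is at most
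$$\Lambda\left\{\frac{4D}{a}\Big(s+\frac{\eta(p)}{s}\Big)+\frac{4D^2\eps}{a^2s^2}\right\}.$$
Choose $s=(2D\eps/a)^{1/3}+\sqrt{\eta(p)}$, letting $s\downarrow0$ if this number is zero. The last expression is then at most
$$\Lambda\Big\{6\cdot2^{1/3}(D/a)^{4/3}\eps^{1/3}+8D\sqrt{\eta(p)}/a\Big\}.$$
For a standard Gaussian vector $G$ in $\mathbb{R}^d$, $\sqrt{2/\pi}=aE|G|\leq a\sqrt d$. Both $6\cdot2^{1/3}(\pi/2)^{2/3}$ and $8\sqrt{\pi/2}$ are less than $11$, and (\ref{holder}) follows.

Finally, take $Y'(t)=m(X,t)$, where $m$ attains $R_*$. Conditional expectation minimizes mean squared error, so $S(p)$ is at most the left-hand side of (\ref{holder}). This gives (\ref{main}).
\end{proof}

\subsection{Optimality of the exponent and of the dimension factor}
\begin{proposition}\label{p2}
\leavevmode
\begin{itemize}
\item[(a)] For every $\M$ satisfying (A) and every $\mu\in\M$, there is $c>0$ with the following property. For all small $\eps$, some law with constant response curves, avoiding $\Cut(\mu)$, satisfies
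$$F(x)\geq F(\mu)+\tfrac14\dm^2(x,\mu)\quad(x\in\M),\qquad R_*\leq\eps,\qquad R(\mu)\geq c\,\eps^{1/3}.$$
Hence $\Phi(\eps)\asymp\eps^{1/3}$ as $\eps\to0$.
\item[(b)] In the real projective space of curvature one and dimension $d\geq2$,
$$\liminf_{\eps\to0}\frac{\Phi(\eps)}{(d^2D^4\eps)^{1/3}}\geq(\pi/4)^{2/3}.$$
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $q$ be a point farthest from $\mu$, at distance $\ell$. At least two minimizing geodesics join $\mu$ to $q$. Otherwise, by the first variation formula, $\dm(\mu,\cdot)$ would increase along the prolongation of the only one. Let $u_1\neq u_2$ be the unit initial directions of two of them. For small $\rho$ and $\alpha=a_0\rho$, with $a_0$ fixed below, put
$$\xi_i=(\ell-\rho)u_i\quad(i=1,2),\qquad\xi_0=-\frac{\alpha}{2(1-\alpha)}(\xi_1+\xi_2),\qquad y_i=\exp_\mu\xi_i .$$
None of these three points is in $\Cut(\mu)$. Let $Y$ equal $y_0,y_1,y_2$ with probabilities $1-\alpha,\alpha/2,\alpha/2$, so that $E\log_\mu Y=0$. Let $X$ be the indicator of $Y\neq y_0$.

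Write $v=\log_\mu x$. For small $\rho$ and all $x\in\M$,
\begin{equation}\label{near}
\dm^2(y_0,x)\geq|\xi_0|^2-2\langle\xi_0,v\rangle+|v|^2/2 .
\end{equation}
Indeed, on a fixed small ball $|v|\leq r_0$, the Hessian of the left-hand side in $v$ tends uniformly to twice the identity as $y_0\to\mu$. Outside this ball, (\ref{near}) follows from $\dm(y_0,x)\geq|v|-|\xi_0|$ once $|\xi_0|\leq r_0/8$.

Averaging (\ref{near}) with (\ref{l1b}) for $y_1$ and $y_2$ gives
$$F(x)-F(\mu)\geq\big\{(1-\alpha)/2-Ca_0\big\}|v|^2\geq|v|^2/4,$$
for $a_0=1/(8C)$ and $\alpha\leq1/4$. Predicting $y_0$ when $X=0$ and $q$ when $X=1$ shows that $R_*\leq a_0\rho^3$. By Lemma \ref{l2}(b), $R(\mu)\geq c\rho$. Take $\rho=(\eps/a_0)^{1/3}$.

(b) Here $D=\pi/2$. Let $\alpha=(d/2)\sin\rho$. With probability $1-\alpha$ let $Y=\mu$, and otherwise let $Y=\exp_\mu((\pi/2-\rho)U)$. Let $X$ record which case occurs and, in the second case, the unordered pair $\{U,-U\}$. Then $E[\log_\mu Y\mid X]=0$. In the second case, both possible values of $Y$ are at distance $\rho$ from $\exp_\mu(\pi U/2)=\exp_\mu(-\pi U/2)$. Thus
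$$R(\mu)=\alpha(\pi/2-\rho)^2,\qquad R_*\leq\alpha\rho^2 .$$

It remains to check that $\mu$ is the Fr\'echet mean. Let $\dm(x,\mu)=s$. In the second case $\dm(Y,x)=\arccos|Z|$, where $Z=\sin\rho\cos s+U_1\cos\rho\sin s$. Moreover,
$$E|Z|\leq(\sin^2\rho+s^2/d)^{1/2}\leq\sin\rho+\frac{s^2}{2d\sin\rho}.$$
The function $\arccos^2$ is convex on $[0,1]$, with slopes in $[-\pi,-2]$. Its tangent line at $\sin\rho$ gives $F(x)-F(\mu)\geq(1-\alpha-\pi/4)s^2$, which is positive for $s>0$ and small $\rho$. With $\eps=\alpha\rho^2$, the ratio $R(\mu)/\eps^{1/3}$ tends to $(d/2)^{2/3}D^2=(\pi/4)^{2/3}(d^2D^4)^{1/3}$.
\end{proof}

\section{The exact constant in the sphere}\label{s4}
Let $\M=\mathbb{S}^d$ be the unit sphere, so that $\Cut(\mu)=\{-\mu\}$ and $\Lambda=1$. For a unit vector $e\in\mathbb{R}^d$, define
$$h(s,r)=E|re+sU|-r,\qquad\kappa_d=\sup_{s>0}\frac{h(s,1)}{s^2},\qquad c_d=\Big(\frac{\pi^2}{2\kappa_d}\Big)^{2/3}.$$
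The function $h$ is homogeneous of degree one. It is convex and nonincreasing in $r\geq0$, and Jensen's inequality gives $0\leq h(s,r)\leq s^2/(2r)$. Hence $0<\kappa_d\leq1/2$.

\begin{proposition}\label{p3}
For every $d\geq1$,
$$\lim_{\eps\to0}\eps^{-1/3}\Phi(\eps)=c_d .$$
For $d\geq2$, the limit is unchanged if the supremum defining $\Phi$ is restricted to processes satisfying conditions (i)--(v) and the hypotheses of Proposition 1 of \cite{RT}.
\end{proposition}

\begin{remark}
One has
$$c_1=(2\pi^2)^{2/3},\qquad c_d=\Big(\frac{\pi^2d}{d-1}\Big)^{2/3}\quad(d\geq3).$$
For $d=1$, $h(s,1)=(s-1)_+$, so $\kappa_1=1/4$. For $d\geq3$, the divergence theorem shows that $\partial_sh(s,1)$ is $s(d-1)/d$ times the mean of $|z|^{-1}$ over the ball of radius $s$ about $e$. This mean is at most one by superharmonicity, and tends to one as $s\to0$. So $\kappa_d=(d-1)/(2d)$. For $d=2$, $h$ is given by an elliptic integral, and numerically $c_2\approx6.5$.
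\end{remark}

The upper bound uses a sharper form of Lemma \ref{l2}(a).

\begin{lemma}\label{l3}
Let $Y$ be a random point of $\mathbb{S}^d$ and let $\mu,m\in\mathbb{S}^d$. Put $\sigma^2=E\dm^2(Y,m)$, $r=\dm(Y,-\mu)$, $\bar r=Er$ and $T=\exp_\mu(E\log_\mu Y)$. Then, with $0/0=0$,
$$\big(E\dm^2(Y,T)\big)^{1/2}\leq\pi\min(1,\sigma/\bar r)+C\sigma .$$
\end{lemma}
\begin{proof}
If $\sigma=0$, then $T=Y$ almost surely. Assume $\sigma>0$, and let $M\geq2$.

If $\bar r>M\sigma$, then $\dm(m,-\mu)\geq\bar r-\sigma\geq\bar r/2$. Lemma \ref{l2}(a) gives the bound $C\sigma+(4C/M)\sigma/\bar r$. Fix $M$ so that $4C/M\leq\pi$.

If $\bar r\leq M\sigma$, then $\dm(m,-\mu)\leq(M+1)\sigma$ and $(Er^2)^{1/2}\leq(M+2)\sigma$. Write $\log_\mu Y=(\pi-r)u$ with $|u|=1$, and put $B=1-|Eu|$. Then
$$\dm(T,-\mu)=\pi-|E(\pi-r)u|\leq\pi B+\bar r .$$
So the left-hand side is at most $\pi B+C\sigma$. The vector $z=u\sin r$ is the orthogonal projection of $Y$ onto $\mu^\perp$, whence $E|z-Ez|^2\leq\sigma^2$. Therefore
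$$B\,E\sin r\leq E\big[(1-\langle u,Eu\rangle)\sin r\big]=E\langle z-Ez,u\rangle\leq\sigma .$$
Since $\sin r\geq r-r^2$, this gives $B\bar r\leq\sigma+C\sigma^2$. Together with $B\leq1$, it yields $B\leq\min(1,\sigma/\bar r)+C\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
\emph{Lower bound.} The marginal law will be an atom and a ring around its antipode, a type of law used by Eltzner \cite{El} to study smeary means. Let $\alpha=\rho/(2\pi\kappa_d+2\rho)$, and let $U,U'$ be independent uniform unit vectors of $T_\mu\M$. With probability $1-\alpha$ put $X=Y=\mu$. Otherwise put
\begin{equation}\label{example}
X=\exp_\mu((\pi-\rho)U'),\qquad Y=\exp_\mu((\pi-\rho)U).
\end{equation}
Let $x=\exp_\mu(se)$ with $0\leq s\leq\pi$. In case (\ref{example}) we have $\dm(Y,x)=\pi-A$, where $A=\dm(\exp_\mu(-\rho U),x)\leq|\rho U+se|$ by (\ref{lip}). Now $E|\rho U+se|=E|\rho e+sU|$, so convexity of the square gives
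$$E(\pi-A)^2\geq(\pi-\rho)^2-2\pi h(s,\rho)\geq(\pi-\rho)^2-2\pi\kappa_ds^2/\rho .$$
Hence
$$F(x)-F(\mu)\geq(1-\alpha-2\pi\kappa_d\alpha/\rho)s^2=\alpha s^2,$$
and $\mu$ is the unique Fr\'echet mean of $Y$. The tangent regression function is zero, so $R(\mu)=\alpha(\pi-\rho)^2$. Predicting $-\mu$ when $X\neq\mu$, and $\mu$ otherwise, gives $R_*\leq\alpha\rho^2$. With $\eps=\alpha\rho^2$, we find $R(\mu)/\eps^{1/3}\to c_d$ as $\rho\to0$.

Regard $X$ and $Y$ as constant curves and take independent copies of the pair. The two marginal laws are equal, and are supported strictly inside the injectivity radius of $\mu$. They have the same covariance operator, and the tangent regression operator vanishes. For $d\geq2$, all the stated hypotheses of \cite{RT} therefore hold.

\emph{Upper bound.} We first show that, uniformly in $y$, with $r=\dm(y,-\mu)$,
\begin{equation}\label{flat}
\bar\Delta_y(s)\geq2\pi h(s,r)-o(s),\qquad s\to0 .
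\end{equation}
Write $\log_\mu y=(\pi-r)u$ and fix $M>0$. If $r\leq Ms$ and $|v|=s$, then
$$\dm(y,\exp_\mu v)=\pi-\dm(\exp_\mu(-ru),\exp_\mu v)=\pi-|ru+v|+O_M(s^2).$$
Substitution in the definition gives $\bar\Delta_y(s)=2\pi h(s,r)+O_M(s^2)$. If $r>Ms$, then $h(s,r)\leq s/(2M)$ and $\bar\Delta_y(s)\geq0$. As $M$ is arbitrary, (\ref{flat}) follows.

Now let $Y$ be a random point with Fr\'echet mean $\mu$ and $R_*\leq\eps$. Apply Lemma \ref{l3} conditionally on $X$, with $m=m(X)$ attaining $R_*$. Then $\sigma$ and $\bar r$ are functions of $X$, and $E\sigma^2\leq\eps$. Put $W=\min(1,\sigma/\bar r)^2$ and $P=EW$. Minkowski's inequality gives
\begin{equation}\label{mink}
\sqrt{R(\mu)}\leq\pi\sqrt P+C\sqrt\eps .
\end{equation}
If $P\leq\sqrt\eps$, then $R(\mu)=O(\sqrt\eps)=o(\eps^{1/3})$. Otherwise put $b=\sqrt{\eps/P}\leq\eps^{1/4}$. Since $W\bar r^2\leq\sigma^2$, the Cauchy--Schwarz inequality gives
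$$E[Wr]=E[W\bar r]\leq\sqrt{P\eps}=Pb .$$
Fix $\tau$ with $h(\tau,1)>0$ and set $s=\tau b$. Use (\ref{budget}), $0\leq W\leq1$ and (\ref{flat}), and then Jensen's inequality for the probability with density $W/P$. We obtain
$$\tau^2b^2\geq E[W\bar\Delta_Y(s)]\geq P\{2\pi h(s,b)-o(s)\}=Pb\,\{2\pi h(\tau,1)-o(1)\},$$
uniformly over the laws considered. Thus
$$P^{3/2}\leq\frac{\tau^2+o(1)}{2\pi h(\tau,1)}\sqrt\eps .$$
Insert this in (\ref{mink}) and let $h(\tau,1)/\tau^2$ approach $\kappa_d$. For every $c'>c_d$, it follows that $R(\mu)\leq c'R_*^{1/3}$ whenever $R_*$ is small enough.

Since $R(\mu)\leq\pi^2$ always, there is $C'$ such that $R(\mu)\leq c'R_*^{1/3}+C'R_*$ for every point-valued response. For curves, apply this at each $t$ and integrate. Concavity of the cube root gives $\Phi(\eps)\leq c'\eps^{1/3}+C'\eps$, and the proof is complete.
\end{proof}

\section{Extrinsic curve regression from other base points}\label{s5}
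Let $dp$ denote the Riemannian volume normalized to a probability. In integrals against $dp$, the point $p$ is used as a constant base curve. The manifold is \emph{homogeneous} if its isometries act transitively. It is then real analytic, and all its cut loci are congruent. A \emph{cleave point} of $p$ is a point joined to $p$ by exactly two minimizing geodesics and conjugate to $p$ along neither. We use the following published results.
\begin{itemize}
\item[(C1)] In a compact real analytic Riemannian manifold, $\Cut(p)$ is a compact subanalytic set \cite{Bu}. Such a set is the analytic image of a compact analytic manifold of the same dimension \cite[Theorem 0.1]{BM}.
\item[(C2)] The points of $\Cut(p)$ that are not cleave points form a set of zero $(d-1)$-dimensional Hausdorff measure \cite{He,BL}.
\item[(C3)] In a simply connected compact symmetric space, the cut point along every geodesic is its first conjugate point \cite{Cr}.
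\end{itemize}

\begin{proposition}\label{p4}
\leavevmode
\begin{itemize}
\item[(a)] Under (A) and (B), $\int_\M R(p)\,dp\leq2\Lambda^2dD\sqrt{R_*}$.
\item[(b)] If $\M$ is not simply connected, or is homogeneous with cut loci of dimension $d-1$, then $\Psi(\eps)\asymp\eps^{1/2}$ as $\eps\to0$.
\item[(c)] If $\M$ is homogeneous with cut loci of dimension at most $d-2$, then $\int_\M R(p)\,dp\leq CR_*$ for every law, and $\Psi(\eps)\asymp\eps$ as $\eps\to0$.
\end{itemize}
A compact symmetric space falls under (c) if and only if it is simply connected.
\end{proposition}

\begin{remark}
Part (c) covers $\mathbb{S}^d$ for $d\geq2$, and the complex projective spaces, which are the spaces of planar shapes. Part (b) covers tori, real projective spaces and $SO(3)$.
\end{remark}

\begin{proof}
(a) Let $f_y=\dm^2(y,\cdot)/2$, so that $\nabla f_y(p)=-\log_py$ for almost every $p$. By the semiconcavity (\ref{semi}), the distributional Laplacian of $f_y$ is at most $\Lambda d$. It therefore equals $(\Lambda d)\,dp-\nu_y$, where $\nu_y$ is a positive measure. This measure has mass $\Lambda d$, because a Laplacian integrates to zero.

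The Lipschitz function $g=f_y-f_{y'}$ satisfies $|g|\leq D\dm(y,y')$. Approximate it by smooth functions, uniformly and in $H^1$, and integrate by parts. This gives
$$\int_\M|\log_py-\log_py'|^2dp=\int_\M|\nabla g|^2dp=\int_\M g\,d(\nu_y-\nu_{y'})\leq2\Lambda dD\,\dm(y,y').$$
Take $y=Y(t)$ and $y'=m(X,t)$, with $m$ attaining $R_*$. The claim follows from $R(p)\leq\Lambda S(p)$ and the Cauchy--Schwarz inequality.

(b) The upper bound is (a). For the lower bound we use constant response curves. The risk of a base curve is then the average over $t$ of the risks of its points, so it suffices to treat base points.

Suppose that $\M$ contains a smooth noncontractible loop, of length $L$. Divide it into $N$ equal arcs by points $y_j$, $j\in\mathbb{Z}/N\mathbb{Z}$. Let $X$ be a uniform index, and let $Y$ be $y_X$ or $y_{X+1}$ with equal probabilities. Then $R_*\leq(L/N)^2$. Choose $c_0>0$ so that $\sqrt\Lambda\,c_0+L/N$ is less than the injectivity radius of $\M$ for all large $N$.

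Fix $p$ and put $\xi_j=\log_py_j$. The image under $\exp_p$ of the closed polygon with vertices $\xi_j$ is a contractible loop. If all sides had length at most $c_0$, then by (\ref{lip}) this loop would be pointwise within $\sqrt\Lambda\,c_0+L/N$ of the given one, and hence homotopic to it. So some side is longer than $c_0$. Lemma \ref{l2}(b) gives
$$R(p)\geq\frac1{2N}\Big(\frac{c_0^2}{8D}\Big)^2\qquad\text{for every }p .$$
Take $N=\lceil L/\sqrt\eps\,\rceil$.

Now suppose that $\M$ is homogeneous with cut loci of dimension $d-1$. Let $X=(x,u)$ be uniform on the unit tangent bundle, and let $Y=\exp_x(\pm\rho u)$ with an independent fair sign. Then $R_*\leq\rho^2$. The joint law is invariant under isometries, and $Y$ is uniform, so it almost surely avoids any given cut locus. Thus $R(p)$ does not depend on $p$.

By (C1) and (C2), $p$ has a cleave point $q$, with minimizing vectors $\xi_1\neq\xi_2$. Near $q$, $\exp_p$ has smooth local inverses $\lambda_i$ with $\lambda_i(q)=\xi_i$, and $\log_p$ is the shorter of the two. The function $g=|\lambda_1|-|\lambda_2|$ vanishes at $q$. Its gradient there is the difference of the two unit arrival directions, which is nonzero. Let $x$ lie in a fixed small neighborhood of $q$ with $|g(x)|\leq c\rho$, and let $u$ lie in a fixed narrow cone about $\nabla g(x)$. For small $c$ and $\rho$, the values $g(\exp_x(\pm\rho u))$ have opposite signs, so the two logarithms differ by at least $|\xi_1-\xi_2|/2$. This event has probability at least $c'\rho$. Lemma \ref{l2}(b) gives $R(p)\geq c''\rho$. Take $\rho=\sqrt\eps$.

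(c) By (C1), for $r\leq D$ the set $\Cut(p)$ is covered by $Cr^{2-d}$ balls of radius $r$. Its $r$-neighborhood therefore has volume at most $Cr^2$, for all $r>0$. The volume of $\{p:\dm(m,\Cut(p))\leq r\}$ does not depend on $m$, by homogeneity. By Fubini's theorem it too is at most $Cr^2$. Hence, for all $m\in\M$ and $\sigma\geq0$,
$$\int_\M\min\Big\{1,\frac{\sigma^4}{\dm^4(m,\Cut(p))}\Big\}dp\leq\int_0^1C\sigma^2s^{-1/2}ds=2C\sigma^2 .$$
Apply Lemma \ref{l2}(a) to the conditional law of $Y(t)$ given $X$, with $m=m(X,t)$ attaining $R_*$. Squaring and integrating over $p$, $X$ and $t$ gives $\int_\M R(p)\,dp\leq CR_*$. Conversely, $R(p)\geq R_*$ always, and every small value of $R_*$ is attained by a two-point response independent of $X$. So $\Psi(\eps)\geq\eps$ for small $\eps$.

Finally, a simply connected compact symmetric space has no cleave points, by (C3). By (C1) and (C2), its cut loci have dimension at most $d-2$. If the space is not simply connected, (b) excludes the conclusion of (c).
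\end{proof}

\section{Final comments}\label{s6}
\subsection{Contribution and open research lines}
The inequality $R(\mu)\leq S(\mu)$ of \cite{RT} can be completed to a bound of order $R_*^{1/3}$ with no assumption on the distribution. No larger exponent is possible under the hypotheses of \cite[Proposition 1]{RT}. The lower bounds extend to estimators. If a sequence of tangent regression estimators at $\mu$ converges to $v_\mu$ in mean square, then its geodesic risk on an independent pair converges to $R(\mu)$, by bounded convergence.

The loss is specific to the logarithm map. Regression in the ambient space, as in \cite{Lin}, predicts a point of $\M$ nearest to $E[Y(t)\mid X]$. Its Euclidean error is at most $2|Y(t)-E[Y(t)\mid X]|$, so its risk is at most $CR_*$.

We have not determined the order of $\Psi$ on simply connected manifolds that are not homogeneous, nor the best constant in Proposition \ref{p4}(c).

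\subsection{The support condition}
If the response stays at distance at least $\rho$ from the cut locus of the base curve, (\ref{l1a}) gives $R(p)\leq CR_*/\rho^2$. In example (\ref{example}), $R(\mu)/R_*\geq(\pi-\rho)^2/\rho^2$, so this dependence on the margin is sharp.

A smooth marginal density does not replace the margin. Let $Y$ have a fixed continuous positive density on $\mathbb{S}^d$, symmetric about the base point $p$. Let $X$ reveal $Y$, except in the cap of radius $\rho$ about $-p$, where it reveals only that $Y$ is in the cap. Then $R(p)\asymp\rho^d$, while $R_*=O(\rho^{d+2})$.

\subsection{The effect of time correlation}
The risks above depend only on the law of one pair $(X,Y)$. Time correlation enters when the base curve is estimated. Let $(Y_i)$ be strictly stationary and ergodic, and let $\widehat\mu_n(t)$ be a measurable minimizer of $\widehat F_{n,t}=n^{-1}\sum_{i\leq n}\dm^2(Y_i(t),\cdot)$. These functions are $2D$-Lipschitz. Birkhoff's theorem on finite nets, Fubini's theorem and dominated convergence give
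$$\eta(\widehat\mu_n)\leq2\int_\T\sup_{x}|\widehat F_{n,t}(x)-F_t(x)|\,dt\longrightarrow0\quad\text{almost surely}.$$
By (\ref{main}), $\limsup_nR(\widehat\mu_n)\leq11\Lambda^2(d^2D^4R_*)^{1/3}$ almost surely. Neither uniqueness of the Fr\'echet mean nor a mixing rate is needed.

\appendix
\section{Proof of Lemma \ref{l1}}
Points and tangent vectors are regarded as elements of $\mathbb{R}^{d_0}$. By compactness, $\dm(x,y)\asymp|x-y|$ and $\exp_xa=x+a+O(|a|^2)$. Suppose that a minimizing geodesic $[0,1]\to\M$ from $x_1$ to $y_1$ has initial velocity $\xi_1$ and final velocity $\zeta_1$. Semiconcavity of the squared distance in both variables \cite[Chapter 10]{Vi} gives, for all $x_2,y_2$,
\begin{align}
\dm^2(x_2,y_2)\leq{}&\dm^2(x_1,y_1)-2\langle\xi_1,x_2-x_1\rangle+2\langle\zeta_1,y_2-y_1\rangle\nonumber\\
&+C(|x_2-x_1|^2+|y_2-y_1|^2).\label{joint}
\end{align}

Let $\ell=|\xi|$, let $\zeta$ be the final velocity of the geodesic from $p$ to $y$, and let $q$ be the end of its prolongation. Note that $\rho\leq D$. For every $z\in\M$ we have $\ell+\rho\leq\dm(p,z)+\dm(z,q)$. The Cauchy--Schwarz inequality, followed by (\ref{joint}) for the geodesic from $y$ to $q$, yields
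\begin{equation}\label{below}
\dm^2(p,z)\geq\ell^2-\frac\ell\rho\big(\dm^2(z,q)-\rho^2\big)\geq\ell^2+2\langle\zeta,z-y\rangle-\frac C\rho|z-y|^2 .
\end{equation}

Take any minimizing geodesic from $x$ to $y'$, with initial velocity $\xi'$ and final velocity $\zeta'$. Put $s=|x-p|+|y'-y|$ and $\omega=|\zeta-\zeta'|$. The initial velocity of a geodesic is a smooth function of its endpoint and final velocity. Hence
\begin{equation}\label{flow}
|\xi-\xi'|\leq C(\omega+s).
\end{equation}
Define
$$Q=\dm^2(x,y')-\ell^2+2\langle\xi,x-p\rangle-2\langle\zeta,y'-y\rangle .$$
By (\ref{joint}) for the geodesic from $p$ to $y$, we have $Q\leq Cs^2$. Next, bound $\dm^2(p,z)$ from above by (\ref{joint}) for the geodesic from $x$ to $y'$, and compare with (\ref{below}). This gives
\begin{align*}
Q\geq{}&2\langle\zeta-\zeta',z-y\rangle+2\langle\xi-\xi',x-p\rangle+2\langle\zeta'-\zeta,y'-y\rangle\\
&-C|z-y|^2/\rho-Cs^2 .
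\end{align*}
For $z=\exp_yb$, using (\ref{flow}), we obtain
$$Q\geq2\langle\zeta-\zeta',b\rangle-C|b|^2/\rho-C\omega s-Cs^2 .$$
Let $w$ be the orthogonal projection of $\zeta-\zeta'$ onto $T_y\M$. The component of $\zeta'$ normal to $T_y\M$ is $O(s)$, so $|w|^2\geq\omega^2-Cs^2$. Choosing $b=\rho w/C$ gives
\begin{equation}\label{both}
c\rho\omega^2-C\omega s-Cs^2\leq Q\leq Cs^2 .
\end{equation}
The two sides of (\ref{both}) imply $\omega\leq Cs/\rho$. With $x=p$ and (\ref{flow}), this proves (\ref{l1a}). Minimizing the left side of (\ref{both}) over $\omega$ gives $Q\geq-Cs^2/\rho$. With $y'=y$ and $x-p=\log_px+O(\dm^2(p,x))$, this proves (\ref{l1b}). \qed

\end{document}
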